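# Parameterized Verification of Timed Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that parameterized verification is decidable for a class of dense-time networks whose processes can count. A *timed threshold network* consists of a controller and pools of identical timed automata, with any number of clocks and with invariants. They test whether the number of senders of a message has reached a threshold such as $2t+1$ or $n-t$. A process sends each message at most once until its pool is restarted. A restart erases the state of the pool and may happen infinitely often.

We construct an exact summary automaton with polynomially many clocks, and derive cutoffs that do not depend on the automata. Reachability, Büchi acceptance and deadlock detection are NEXPTIME-complete, and PSPACE-complete without restarts or under a homogeneity condition. As a result, Byzantine-tolerant protocols such as Srikanth–Toueg clock synchronization can be verified for all system sizes and infinitely many rounds. This application assumes that reception is modeled by one counter per message type, that rounds share no local state, and that boundedly many rounds overlap. Finally, with location guards in place of irrevocable messages, deadlock detection is undecidable, even for one-clock disjunctive timed networks without invariants.

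## 1 Introduction

Fault-tolerant real-time protocols combine clocks with counting. A process acts when a timer expires or when enough other processes have sent a message. Such a protocol should be correct for every number $n$ of processes and every tolerated number of faults, which is a problem of *parameterized verification*.

Timed automata (TAs) [3] are the usual model for the processes, but their networks are hard to analyze. With a controller and rendezvous communication, liveness is undecidable with one clock per process [2], and safety with two [1].

*Disjunctive timed networks* (DTNs) [23] allow many clocks, but a process can only test whether some other process is in a given location. André, Eichler, Jacobs and Karra [4] showed that if these locations have no invariants, the whole network acts on a process through finitely many numbers: the earliest times at which the guards can be enabled. This gives a single *summary automaton* for networks of all sizes.

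However, a location guard cannot distinguish one witness from $2t+1$ witnesses. Clock synchronization is the motivating application of DTNs, and its fault-tolerant forms depend on this distinction. In this paper, we show that exact summary automata also exist for networks that count, even with a controller, invariants and infinitely many rounds. What we require is that messages are irrevocable within a round and that the processes start each round afresh.

**Motivating Example: Byzantine Clock Synchronization.** Consider the algorithm of Srikanth and Toueg [24], written as a pulse generator. There are $n>3t$ processes, of which $f\le t$ are Byzantine. Messages take between $d_{\min}$ and $d_{\max}$ time units. For each round $k$, a correct process runs a thread with three rules.

1. Upon more than $t$ messages $(\mathsf{ready},k-1)$, or more than $t$ messages $(\mathsf{echo},k)$, broadcast $(\mathsf{echo},k)$.
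2. Upon more than $2t$ messages $(\mathsf{echo},k)$, emit pulse $k$ and start a timer.
3. When the timer expires, broadcast $(\mathsf{ready},k)$ and stop. Because of clock drift, this happens between $T^-$ and $T^+$ time units after the pulse.

For given timing constants, we want to decide whether all pulses of a round lie within a given skew and whether pulses continue forever, for all $n$, $t$ and $f$. Every process has its own timers, and every message has its own delay to every receiver.

**Contributions.**

1. We define *timed threshold networks* (TTNs), in which messages are irrevocable until a restart erases the sender's pool. We construct a summary automaton with polynomially many clocks and exactly the timed traces of the network (Theorem 1). It yields cutoffs, minimal reachability times, and the weakest resilience condition for a property.
2. We show that reachability, Büchi acceptance and deadlock detection for TTNs are NEXPTIME-complete. They are PSPACE-complete without restarts, and for the *homogeneous* networks of Section 2 (Theorem 2).
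3. We translate round-based protocols with message delays and Byzantine faults into TTNs (Theorem 3). The translation is exact when reception is modeled by one counter per message type, threads share no state, and the overlap of rounds respects a given bound. The last condition is itself decidable. The example above can be checked in polynomial space.
4. We show that one bit of memory across restarts leads to undecidability. We also settle deadlock detection for DTNs, which [4] set aside: it is undecidable with one clock and no invariants. Timelock detection is undecidable with a single invariant, on a location that is not a guard (Theorem 4).

**Related work.** Spalazzi and Spegni [23] gave cutoffs for DTNs without invariants on guard locations. André, Jacobs, Karra and Sankur [5] later handled such invariants, and André, Jacobs and Lefaucheux [6] added timing parameters. These models have neither parametric thresholds nor a controller of the kind we allow. On the other hand, their processes may communicate forever without losing their state, so we do not subsume [5].

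Threshold automata [16] are the standard untimed model of counting, and their reachability problem is NP-complete [8]. We take from [16] the observation that a threshold changes its truth value at most once. Synchronous steps and repeated rounds generally make verification undecidable [9, 12, 26]. Eichler and Jacobs [12] recover decidability by bounding the number of synchronous steps. Our restarts are unbounded in number, but forgetful.

The closest timed work is by Konnov, Widder, Spegni and Spalazzi [17]. They model threshold algorithms with delay bounds as networks of TAs, and study the accuracy of replacing message sets by counters. To our knowledge, no decision procedure covering all system sizes was known for such dense-time algorithms.

The untimed proofs reorder steps and count processes per location. With clocks, this loses the correlation between a process's actions at different times. We keep entire local computations and change only their multiplicities, using a theorem of Eisenbrand and Shmonin [13]. Kuncak and Rinard [18] used that theorem in a similar way for cardinality constraints.

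**Outline.** Section 2 defines TTNs and the verification problems. Section 3 constructs the summary automaton, and Section 4 determines the complexity. Section 5 treats message-passing protocols, Section 6 proves the undecidability results, and Section 7 concludes.

## 2 Preliminaries

**Timed Automata.** A *constraint* is a Boolean combination of Boolean variables and atoms $x\sim d$ or $x-y\sim d$. Here $x,y$ are clocks, $d\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Numbers are written in binary.

A TA has finitely many Boolean variables, clocks and transitions, and a constraint $\mathit{Inv}$ called its *invariant*. Locations are encoded by variables. A transition has a constraint as its *guard*. It assigns constants to some variables and resets some clocks. A *state* is a valuation of variables and clocks. Initially all variables are false and all clocks are $0$.

A state *permits* a delay $\delta>0$ if $\mathit{Inv}$ holds after every $\delta'\in[0,\delta]$. Invariants restrict only delays. Thus a transition can be made *urgent* by making $\mathit{Inv}$ false while it is pending.

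**Signatures.** A *signature* has a vector $p$ of parameters ranging over $\mathbb N$ and a *resilience condition* $RC$, which is a Boolean combination of linear inequalities over $p$. A valuation satisfying $RC$ is *admissible*.

The signature also has finitely many *pools*. Pool $j$ has a size $n_j$, which is one of the parameters, a finite set $M_j$ of *messages*, and a finite set $\Theta_j$ of *thresholds*
$$\theta:\qquad \sum_{m\in M_j} a_{\theta,m}\cdot\#m\ \ \rhd_\theta\ \ \ell_\theta(p).$$
Here $a_{\theta,m}\in\mathbb N$, $\rhd_\theta\in\{\ge,>\}$, and $\ell_\theta$ is affine with integer coefficients. For $S\subseteq M_j$ we write $a_\theta(S)=\sum_{m\in S}a_{\theta,m}$.

**Timed Threshold Networks.** A TTN $N$ consists of a signature, a TA $C$ called the *controller*, and a TA $A_j$ for each pool, called its *template*. They satisfy the following conditions.

- The messages in $M_j$ are variables of $A_j$, and no transition sets them to false. A process *sends* $m$ by setting it to true.
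- Every guard and invariant may mention the automaton's own variables and clocks, those of $C$, and all thresholds. Each automaton updates only its own variables and clocks.
- Each transition of $C$ specifies a possibly empty set of pools that it *restarts*.

The system $N(p)$ consists of $C$ and $n_j$ copies of each $A_j$, called *processes*. A *configuration* gives a state to each of them. In a threshold of pool $j$, the term $\#m$ is the number of processes of that pool in which $m$ is true. There are three kinds of steps.

- **Delay:** all clocks advance by some $\delta$ that the controller and all processes permit.
- **Process step:** one process takes a transition whose guard holds.
- **Controller step:** $C$ takes a transition whose guard holds, and all processes of the restarted pools return to their initial state.

A *computation* starts with all automata in their initial states. It is either finite, or infinite with diverging time. Its *trace* is its sequence of time-stamped controller transitions, together with its total duration. We write $\mathcal L(N(p))$ for the set of traces. The controller can record threshold changes in the trace by urgent transitions.

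A *life* of pool $j$ is a maximal segment of a computation that contains no restart of $j$. During a life, a threshold in $\Theta_j$ can change only from false to true. We then say that it *flips*.

A TTN is *homogeneous* if $RC$ and the $\ell_\theta$ have no constant terms, and thresholds occur in the guards of templates only without negation. Negated thresholds remain allowed in invariants and in the controller. Since strict inequalities are available, $n>3t$ and $\#m>2t$ qualify.

*Example 1.* Take a threshold automaton [16] in which no rule on a cycle increments a shared variable. Give each incrementing rule its own message. Every shared variable is then a nonnegative combination of the $\#m$. The result is a TTN with one pool, no clocks and no restarts.

### 2.1 Parameterized Verification Problems

Given a TTN $N$ and a set $F$ of controller transitions, we ask whether there are an admissible $p$ and a computation of $N(p)$ that

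- takes a transition of $F$ (*reachability*);
- takes transitions of $F$ infinitely often (*Büchi acceptance*);
- ends in a configuration where no process or controller step is enabled, either immediately or after a permitted delay (*deadlock detection*).

A timed Büchi automaton that recognizes the violations of a specification can be made part of the controller. The first two problems therefore cover safety, response-time and liveness properties.

### 2.2 Regions and Linear Inequalities

We use three known results.

**Fact 1 (regions [3]).** Reachability and time-divergent Büchi acceptance in a TA reduce to finding a path or a lasso in a region graph. A node is a control state together with a region. A region has size polynomial in the number of clocks and the length of the constants. It determines the truth of all guards and invariants, and its successors are computable in polynomial space.

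**Fact 2 ([13, Theorem 1]).** Let $B\ge1$ and $X\subseteq\{0,\dots,B\}^D$. Every nonnegative integer combination of vectors in $X$ is a nonnegative integer combination of at most $2D\log_2(4DB)$ of them.

**Fact 3 ([22, Chapters 7, 10 and 17]).** The following hold for finite systems with rational coefficients.

- (a) A system of linear inequalities with an integer solution has one of size polynomial in the system.
- (b) A solvable system of weak inequalities in $v$ variables, each inequality of size at most $s$, has a rational solution of size polynomial in $v$ and $s$. If it defines a cone, the cone is generated by finitely many vectors of such size.
- (c) A system $Uw+b\rhd0$ with strict and weak rows has a rational solution iff every $y\ge0$ with $y^\top U=0$ satisfies $y^\top b\ge0$, strictly so when $y$ is nonzero on a strict row.

## 3 Summary Automata for TTNs

The processes of a pool affect the rest of the network through the flips of their thresholds. We show that in each life, a few of the processes, taken with suitable multiplicities, produce exactly the same flips.

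*Example 2.* Suppose that $c>2t$ processes send $m$ one after another, with $t\ge1$, and the thresholds are $\#m>t$ and $\#m>2t$. Keep senders number $t+1$ and $2t+1$. Keep also one sender before them, one between them and one after them, with multiplicities $t$, $t-1$ and $c-2t-1$, omitting any of multiplicity $0$. Both thresholds flip at the same steps as before, whatever the clocks do.

With many thresholds there can be exponentially many such classes of processes. Fact 2 will reduce their number to a polynomial.

### 3.1 Profiles

Let $B\ge1$ bound all values $a_\theta(M_j)$, and put
$$D=1+\max_j|\Theta_j|,\qquad K=D+\lceil 2D\log_2(4DB)\rceil .$$
Taking the least such $B$, the number $K$ is polynomial in the size of the signature.

A *profile* of pool $j$ of *width* $r\le K$ is a sequence $H=(\mu_0,G_0)\cdots(\mu_s,G_s)$. Each $\mu_u$ is an $r$-tuple of subsets of $M_j$, and each $G_u$ is a subset of $\Theta_j$. All components of $\mu_0$ are empty, and $\mu_{u+1}$ arises from $\mu_u$ by strictly enlarging one component $i_u$.

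A profile records the order in which $r$ processes send their messages, and the thresholds that are claimed to hold along the way. Since $s\le K|M_j|$, profiles have polynomial size, and there are at most exponentially many.

The profile $H$ is *feasible at $p$* if there are positive integers $w_1,\dots,w_r$, called *weights*, such that

- **(F1)** $\sum_i w_i=n_j$;
- **(F2)** for all $u$ and all $\theta\in\Theta_j$, we have $\theta\in G_u$ iff $\sum_i w_i\,a_\theta(\mu_u(i))\rhd_\theta\ell_\theta(p)$;
- **(F3)** $w_{i_u}=1$ whenever $G_u\ne G_{u+1}$.

For fixed $H$, this is a system of linear inequalities in $(w,p)$ of polynomial size. Let $\Pi(p)$ be the set of profiles, of all pools, that are feasible at $p$. Weights for a profile are also weights for its nonempty prefixes. The set $\Pi(p)$ depends on the signature and on $p$, but not on the automata.

### 3.2 The Summary Automaton

For a set $\Pi$ of profiles, the *summary automaton* $\hat N(\Pi)$ is the following TA. It contains $C$ and $K$ copies of each template. Its finite control also stores a current profile in $\Pi$ for each pool. If that profile has width $r$, the first $r$ copies of the template are *active*. The others take no steps and impose no invariants. A threshold is treated as true iff it belongs to the last set $G$ of its pool's profile.

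- Initially, and at each restart of a pool, its copies are put in their initial states. Its profile becomes an arbitrary one-entry profile of that pool in $\Pi$.
- Apart from this, delays and controller steps are as in $N$.
- An active copy may take a transition whose guard holds. If it sends a new message, the profile is extended by the new tuple of message sets and an arbitrary set $G$, provided that the result lies in $\Pi$.

This automaton has polynomially many clocks and control states of polynomial size. Its traces are defined as for $N(p)$. Enlarging $\Pi$ only adds computations.

The *support* of a configuration of either system consists of the controller state, the set of true thresholds, and the set of states of the processes or active copies of each pool. A support is *dead* if no guard of $C$ or of a template holds in it, either immediately or after a delay that all its states permit. A configuration of $N(p)$ is a deadlock iff its support is dead.

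**Lemma 1.** *Let $\Pi\subseteq\Pi(p)$. For each computation of $\hat N(\Pi)$, there is a computation of $N(p)$ with the same trace and, in the finite case, the same final support. If thresholds occur in template guards only without negation, it suffices that every profile in $\Pi$ has weights satisfying (F1) and (F2) at $p$.*

*Proof.* Consider a life of pool $j$. Its profile only grows and has bounded length, so it reaches a final value. Fix weights $w$ for that value. By (F1), we can divide the $n_j$ processes into groups of sizes $w_1,\dots,w_r$ for this life. Do so for all lives of all pools.

Copy every delay and controller step. Replace each step of copy $i$ by a block in which all members of group $i$ take that transition, one after another and without delay.

Between blocks, each process is in the state of its copy. By (F2), the thresholds have the same values in both systems. Hence the supports agree, and delays and controller steps are legal.

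Inside a block, a member that has not yet moved sees the same state as the first member, except possibly for the thresholds of its own pool. If $w_i=1$ there is no further member. If the step sends no new message, the thresholds do not change. Otherwise, (F3) says that they agree before and after the block, so by monotonicity they are constant during it. In every case all members can take the transition.

Without (F3), thresholds may become true during a block. This cannot falsify a guard in which they occur only without negation. ∎

**Lemma 2.** *For each computation $\pi$ of $N(p)$, there is a computation of $\hat N(\Pi(p))$ with the same trace. If $\pi$ ends in a deadlock, it can be chosen to end in a dead support.*

*Proof.* We first choose representatives for one life of a pool $j$.

Let $E$ be the set of processes that take a step flipping a threshold in this life. Then $|E|\le|\Theta_j|$. We allow one further process to be added to $E$, as specified at the end of the proof, so $|E|\le D$.

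For each $\theta\in\Theta_j$, choose a *reference configuration* in the life. If $\theta$ flips, take the configuration just before the flip. Otherwise, take one after which no new message is sent in this life. Such a configuration exists because there are finitely many processes and messages. Let $S_{i,\theta}$ be the set of messages of process $i$ in the reference configuration of $\theta$, and put
$$v_i=\big(1,\ (a_\theta(S_{i,\theta}))_{\theta\in\Theta_j}\big).$$
By Fact 2, there are a set $I$ of at most $2D\log_2(4DB)$ processes outside $E$ and positive integers $w_i$ with
$$\sum_{i\in I}w_iv_i=\sum_{i\notin E}v_i. \tag{1}$$
Put $w_i=1$ for $i\in E$. The at most $K$ processes in $E\cup I$ are the *representatives*. The first coordinate of (1) shows that their weights sum to $n_j$.

For a configuration of the life, let $\sigma_\theta$ be the actual left-hand side of $\theta$. Let $\sigma'_\theta$ be the corresponding weighted sum over the representatives. We claim that throughout the life
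$$\sigma_\theta\rhd_\theta\ell_\theta(p)\iff\sigma'_\theta\rhd_\theta\ell_\theta(p). \tag{2}$$
Both sums start at $0$ and never decrease. By (1), they are equal in the reference configuration.

- If $\theta$ flips, the flipping process is a representative of weight $1$, so the sums are also equal just after the flip. By monotonicity, both sides of (2) are false before that step and true after it.
- If $\theta$ does not flip, the two sums have the same initial value and the same final value. The comparison has the same outcome at these two values, and hence at all values between them.

This proves (2).

Now choose representatives in every life of every pool, and delete the steps of all other processes. No deleted step changes a threshold, the controller or a representative. Let the representatives be the active copies. Whenever one sends a new message, extend the profile using the thresholds that are true in $\pi$.

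All remaining guards and invariants evaluate as in $\pi$. Each profile that occurs satisfies (F1), satisfies (F2) by (2), and satisfies (F3) by the choice of $E$. We have obtained a computation of $\hat N(\Pi(p))$ with the same delays and controller steps.

Finally, suppose that $\pi$ ends in a deadlock. The delays permitted by a single process form a downward-closed set, so these sets are totally ordered by inclusion. If there are any processes, take one whose set is smallest in the final configuration, and add it to $E$ in the last life of its pool. The final support of the summary computation then permits the same delays as that of $\pi$ and contains no additional states. It is therefore dead. ∎

The two lemmas give our main result.

**Theorem 1 (Summary Automaton).** *For every TTN $N$ and every valuation $p$,*
$$\mathcal L(N(p))=\mathcal L\big(\hat N(\Pi(p))\big).$$
*Moreover, $N(p)$ reaches a deadlock iff $\hat N(\Pi(p))$ reaches a dead support.*

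### 3.3 Cutoffs and Parameter Synthesis

Theorem 1 separates counting from timing. The parameters matter only through the finite set $\Pi(p)$, whose definition involves no clocks.

**Corollary 1 (Cutoffs).** *From a signature one can compute a finite set $P_0$ of admissible valuations with the following property. For each admissible $p$ there is $p'\in P_0$ such that $\mathcal L(N(p))=\mathcal L(N(p'))$ for all TTNs $N$ over the signature.*

*If only $\mathcal L(N(p))\subseteq\mathcal L(N(p'))$ is required, an admissible $p'$ with entries at most doubly exponential in the size of the signature suffices.*

*Proof.* For each set $\Pi$, the condition $RC(p)\wedge\Pi(p)=\Pi$ is a Presburger formula. Put one solution of each satisfiable formula into $P_0$ and apply Theorem 1.

For the second claim, conjoin the literals of $RC$ that hold at $p$ with the feasibility systems of all $H\in\Pi(p)$, using separate weights for each $H$. This solvable system has exponential size. By Fact 3(a), it has a solution of exponential bit length. Its parameter part $p'$ is admissible and satisfies $\Pi(p')\supseteq\Pi(p)$. ∎

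**Corollary 2.** *For each problem of Section 2.1, the set of admissible $p$ with a positive answer is effectively Presburger-definable. The infimum of the times at which $N(p)$ can take a transition of $F$ has finitely many values as $p$ varies. These values are computable, and each is taken on an effectively Presburger-definable set.*

*Proof.* For each $\Pi$, analyze $\hat N(\Pi)$ by Fact 1, or by the minimum-delay algorithm of [11]. The answer applies to all $p$ with $\Pi(p)=\Pi$. ∎

In particular, taking $RC=\top$, we can compute the weakest resilience condition under which a specification holds.

Unknown timing constants can be handled when the automata have no loops. Call a TTN *acyclic* if each transition sets a variable that its guard requires to be false and that no transition clears.

**Corollary 3.** *Let $N$ be an acyclic TTN whose clock constraints may contain nonnegative real unknowns $d$. The set of pairs $(p,d)$ for which $F$ is reachable is effectively a finite union of sets $P\times Z$. Here $P$ is Presburger-definable and $Z$ is given by strict and weak linear inequalities.*

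*Proof.* Theorem 1 does not use the values of the clock constants. By acyclicity, there are boundedly many controller steps, hence boundedly many lives, and each copy takes boundedly many steps per life. So $\hat N(\Pi)$ has finitely many candidate sequences of transitions. For each sequence, the existence of suitable delays is a formula of linear real arithmetic in $d$. Eliminate its quantifiers and combine the result with $RC(p)\wedge\Pi(p)=\Pi$. ∎

## 4 Complexity of Parameterized Verification

**Theorem 2.** *Reachability, Büchi acceptance and deadlock detection for TTNs are NEXPTIME-complete. They are PSPACE-complete for TTNs without restarts, and for homogeneous TTNs.*

*Proof.* **General upper bound.** Guess a set $\Pi$ of profiles, an admissible $p$, and weights showing that $\Pi\subseteq\Pi(p)$. As in Corollary 1, exponentially many bits suffice. Then solve the problem on the region graph of $\hat N(\Pi)$, which has exponential size. Whether a support is dead depends only on the node, and is checked in polynomial space by following its time successors. The procedure is correct by Lemmas 1 and 2.

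**Without restarts.** Each pool has one life, so a computation of the summary automaton uses only the prefixes of one profile per pool. Guess these profiles, and check that they are feasible at a common admissible $p$. This is in NP by Fact 3(a). Let $\Pi$ consist of their prefixes, and search the region graph of $\hat N(\Pi)$ on the fly in polynomial space.

**Homogeneous networks.** For a rational $p\ge0$, let $\Pi_{\mathbb Q}(p)$ consist of the profiles for which (F1) and (F2) have a solution in positive rationals. We claim that the answer for $N$ is positive iff it is positive for $\hat N(\Pi_{\mathbb Q}(p))$ for some rational $p\ge0$ satisfying $RC$.

One direction follows from Lemma 2 and $\Pi(p)\subseteq\Pi_{\mathbb Q}(p)$. For the other, choose rational weights for each of the finitely many profiles in $\Pi_{\mathbb Q}(p)$. Let $\lambda$ be a common denominator of $p$ and of all these weights. By homogeneity, $\lambda p$ is admissible, and the scaled weights satisfy (F1) and (F2) at $\lambda p$. The last part of Lemma 1 now applies.

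It remains to find a small $p$. For one profile $H$, the conditions (F1), (F2) and $w>0$ form a system $Uw+Vp\rhd0$ of polynomial size. In Fact 3(c), it suffices to test the generators of the cone $\{y\ge0\mid y^\top U=0\}$. These have polynomial size by Fact 3(b). Hence $H\in\Pi_{\mathbb Q}(p)$ is equivalent to finitely many strict or weak homogeneous inequalities in $p$, each of polynomial size.

Given $p$, collect these inequalities for all $H\in\Pi_{\mathbb Q}(p)$. Add $p\ge0$ and the literals of $RC$ that hold at $p$. By scaling, the system stays solvable when every "$>0$" is replaced by "$\ge1$". The bound in Fact 3(b) does not depend on the number of inequalities. So there is a rational $p'\ge 0$ of polynomial size that satisfies $RC$ and has $\Pi_{\mathbb Q}(p')\supseteq\Pi_{\mathbb Q}(p)$.

The algorithm guesses $p'$ and searches the region graph of $\hat N(\Pi_{\mathbb Q}(p'))$ on the fly, testing profiles by linear programming. This takes polynomial space.

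**Lower bounds.** Reachability reduces to the other two problems within each class. Let the transitions of $F$ set a variable $\mathit{stop}$. For Büchi acceptance, $\mathit{stop}$ lifts all invariants and enables a new loop, which is the only accepting transition. For deadlock detection, it disables all transitions, and the controller has a loop that is enabled until then.

A TTN without pools is a single TA, which gives PSPACE-hardness [3].

For NEXPTIME-hardness we reduce from succinct 3SAT [21], where a circuit describes a 3-CNF formula over $2^b$ variables. Following a classical idea [25], a number $n\ge1$ encodes an assignment: variable $i$ is true iff the $i$-th prime divides $n$. Every assignment has a code, and the relevant primes have $\beta=O(b)$ bits. A polynomial-space machine with an oracle for "does $q$ divide $n$?" can check all clauses. The controller simulates this machine in its Boolean variables.

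We implement the oracle with one pool of size $n\ge1$. For each name $z$ among $y,y_0,\dots,y_{\beta-1},r_0,\dots,r_{\beta-1}$, a process may send one of two messages $z$ and $\bar z$, but not both. Once $\#z+\#\bar z\ge n$ holds, we have $-\#z=\#\bar z-n$. Any linear equation in $n$ and the counts can then be written as a Boolean combination of thresholds.

To answer a query $q$, the controller guesses $r<q$, restarts the pool, and waits until all choices are made. It continues only if
$$\#y_i=\mathrm{bit}_i(q)\cdot\#y\quad\text{and}\quad\#r_i=\mathrm{bit}_i(r)\quad\text{for all }i,\qquad \sum_i2^i(\#y_i+\#r_i)=n .$$
The bits are controller variables, so polynomially many thresholds suffice. The equations imply $n=q\cdot\#y+r$, and they can be satisfied when $r=n\bmod q$. Thus the controller obtains exactly the correct remainder. It can accept for some $n$ iff the formula is satisfiable. ∎

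The same controller can test that the first $2^b$ primes all divide $n$, which forces $n\ge2^{2^b}$. Doubly exponential cutoffs are therefore unavoidable in general.

## 5 Verification of Round-Based Protocols

In a TTN, everybody sees a flip at once. We now give each receiver its own delayed view, add Byzantine senders, and allow infinitely many rounds.

**Protocols.** A *protocol* $\mathcal P$ has parameters $p$ and a resilience condition. The parameters include the numbers $c$ of correct and $f$ of faulty processes. It also has

- a controller, some of whose transitions *open* a new round;
- a *thread* automaton with a set $M$ of messages, including a message $\mathsf{done}$;
- delay bounds $d_{\min}\le d_{\max}$ in $\mathbb N$;
- a constraint $\mathit{sync}$ over the controller's variables and clocks;
- a *window* $W\ge2$, written in unary.

An *input* is a pair $(m,e)\in M\times\{0,1\}$. For a thread of round $k$, it stands for the messages $m$ of round $k-e$. A thread has a counter $\mathit{rcv}$ for each input. Its constraints may use its own state, the controller's state, and finitely many tests $\mathit{rcv}\rhd_i\ell_i(p)$, for $1\le i\le h$, on each counter.

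Let $\lambda_i$ be the least integer that passes test $i$. We require that $RC$ implies $1\le\lambda_1<\dots<\lambda_h$. Other cases reduce to this one by a finite case split on the order of the $\lambda_i$, merging equal tests and removing trivial ones.

The controller may use thresholds on the messages sent in any one of the $W$ most recent rounds. Counts for rounds that do not exist are $0$.

**Semantics.** Rounds are opened in the order $0,1,2,\dots$. Opening a round creates $c$ threads in their initial state, with all counters at $0$. Threads share no state. A thread that has sent $\mathsf{done}$ takes no further steps and does not restrict delays.

Fix a thread of round $k$ and an input $(m,e)$. Among the threads of round $k-e$, let $S_{\mathrm{may}}$ be the number that sent $m$ at least $d_{\min}$ time units ago. Let $S_{\mathrm{must}}$ be the number that sent it more than $d_{\max}$ time units ago. Steps are as in Section 2, with two additions.

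- A *delivery* increments $\mathit{rcv}$, provided that the new value is at most $S_{\mathrm{may}}+f$.
- At every moment of a delay at which $\mathit{sync}$ holds, each unfinished thread must satisfy $\mathit{rcv}\ge S_{\mathrm{must}}$.

This is a timed form of the counter model for Byzantine faults in [15]. With $\mathit{sync}=\top$, all delays are bounded. For partial synchrony, $\mathit{sync}$ says that a stabilization time chosen by the controller passed more than $d_{\max}$ ago.

A computation *respects the window* if, whenever a round $k\ge W-1$ is opened, all threads of round $k-W+1$ are done.

*Example 3.* For the algorithm of Section 1, let $RC$ be $n>3t\wedge t>0\wedge t\ge f\wedge c=n-f$, and take $W=3$. The input $(\mathsf{ready},1)$ has the test $>t$. The input $(\mathsf{echo},0)$ has the tests $>t$ and $>2t$. The first two rules are urgent, and $\mathsf{pulse}$ is a message. A controller variable lets the threads of round $0$ start spontaneously.

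The controller opens round $k+1$ as soon as $\#\mathsf{ready}>0$ in round $k$. Before that, threads of round $k+1$ could hear only from faulty processes and would do nothing. To check the skew, the controller measures the time from $\#\mathsf{pulse}>0$ to $\#\mathsf{pulse}\ge c$. No test or threshold has a constant term.

**Theorem 3.** *From a protocol $\mathcal P$ one can construct in polynomial time a TTN $N_{\mathcal P}$ with the following property. For each admissible $p$, the traces of $N_{\mathcal P}(p)$, with auxiliary transitions erased, are exactly the traces of the computations of $\mathcal P(p)$ that respect the window.*

*It is decidable in NEXPTIME whether some computation, for some admissible $p$, violates the window. The same holds for reachability and Büchi acceptance by computations that respect it. If $RC$, the tests and the thresholds have no constant terms, these problems are in PSPACE.*

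*Proof.* **Construction.** We use $W$ pools of size $c$. Opening round $k$ restarts pool $k\bmod W$, which then hosts that round. The controller stores $k\bmod W$ and the set of pools used so far. Processes that are done, or whose pool is unused, have no enabled transitions and permit every delay.

An opening transition gets the additional guard that round $k-W+1$ does not exist or satisfies $\#\mathsf{done}\ge c$. The restart erases round $k-W$, whose messages are inputs only to rounds $k-W$ and $k-W+1$. Both are done by then, so nothing relevant is lost.

For each pool, each message $m$ and each test $i$ on an input $(m,e)$, add the thresholds
$$\alpha_i:\ \#m\rhd_i\ell_i-f,\qquad \beta_i:\ \#m\rhd_i\ell_i,\qquad \gamma_i:\ 0\rhd_i\ell_i-f .$$
They say that $\#m\ge\lambda_i-f$, that $\#m\ge\lambda_i$, and that $\lambda_i\le f$.

For each $\theta$ among the $\alpha_i$ and $\beta_i$, the controller has a variable $b_\theta$ and a clock $z_\theta$. An auxiliary transition with guard $\theta\wedge\neg b_\theta$ sets $b_\theta$ and resets $z_\theta$. The invariant $\theta\Rightarrow b_\theta$ makes it urgent, and $b_\theta$ is cleared when the pool is restarted. Thus, when $b_\theta$ holds, $z_\theta$ is the time for which $\theta$ has been true in this life. During delays, $b_\theta$ is equivalent to $\theta$.

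In the thread, replace the tests on each counter by variables $\rho_1,\dots,\rho_h$. Taking the thresholds from the pool of the sending round, add a transition that sets $\rho_i$ under the guard
$$\rho_{i-1}\wedge\neg\rho_i\wedge\big(\gamma_i\vee(b_{\alpha_i}\wedge z_{\alpha_i}\ge d_{\min})\big),\qquad\text{where }\rho_0=\top. \tag{3}$$
Add also the invariants
$$\mathit{sync}\wedge\neg\rho_i\wedge b_{\beta_i}\ \Rightarrow\ z_{\beta_i}\le d_{\max}. \tag{4}$$
The last conjunct of (3) implies $\lambda_i\le S_{\mathrm{may}}+f$, and is equivalent to it when no auxiliary transition is pending. During a delay, (4) says that $\mathit{sync}\wedge\neg\rho_i$ implies $S_{\mathrm{must}}<\lambda_i$.

**From $\mathcal P$ to $N_{\mathcal P}$.** Take a computation that respects the window. Insert the auxiliary controller transitions as soon as they are enabled. Replace each delivery that raises a counter to $\lambda_i$ by the transition that sets $\rho_i$, and erase the other deliveries. Then $\rho_i$ holds iff $\mathit{rcv}\ge\lambda_i$. The bound on deliveries gives (3), and the condition $\mathit{rcv}\ge S_{\mathrm{must}}$ gives (4).

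**From $N_{\mathcal P}$ to $\mathcal P$.** Put $\lambda_0=0$ and $\lambda_{h+1}=\infty$. While a thread is unfinished and exactly $\rho_1,\dots,\rho_i$ hold, let
$$\mathit{rcv}=\max\big(\lambda_i,\ \min(\lambda_{i+1}-1,\ S_{\mathrm{may}})\big).$$
This value never decreases. We realize it by inserting deliveries, splitting each delay at the finitely many moments when a message reaches age $d_{\min}$.

The value lies in $[\lambda_i,\lambda_{i+1}-1]$, so the tests agree with the variables $\rho$. By (3), it is at most $S_{\mathrm{may}}+f$, so the deliveries are legal.

Now suppose that $\mathit{sync}$ holds at some moment of a delay. By (4), $S_{\mathrm{must}}\le\lambda_{i+1}-1$. Each message counted by $S_{\mathrm{must}}$ reached age $d_{\min}$ strictly earlier, and so was already counted by $S_{\mathrm{may}}$. Hence $\mathit{rcv}\ge S_{\mathrm{must}}$.

**Decision procedures.** Both translations preserve the states of the original controller and the thresholds it reads. To detect a first violation of the window, add a copy of each opening transition with the additional guard negated, and ask whether such a copy can be taken.

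The only thresholds in template guards are the $\gamma_i$, and they are not negated. So $N_{\mathcal P}$ is homogeneous when there are no constant terms. The bounds follow from Theorem 2. ∎

*Remark 1.* Suppose that messages are instead delivered individually, with $f$ arbitrary senders. Counting the distinct senders heard turns such an execution into a computation of our semantics. A correctness result obtained from Theorem 3 therefore also holds for individual delivery. The converse can fail, because a counter does not remember which senders were faulty. Our exactness claim concerns the counter semantics only.

## 6 Limits of Decidability

Theorem 1 uses two features of TTNs: a restart erases everything, and a message cannot be withdrawn. We examine them in turn.

**Memory Across Restarts.** The following observation is close to the undecidability results in [9, 12, 26].

**Proposition 1.** *If one Boolean variable of each process survives restarts, reachability is undecidable, even with one pool and no clocks.*

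*Proof.* We simulate a two-counter machine. The number of processes whose surviving bit is true will be $2^{c_1}3^{c_2}$, where $c_1,c_2$ are the counter values [19].

In each life, a process reports its old bit, chooses and reports a new bit, and reports a free choice $y$. Using complementary messages as in Theorem 2, the controller can test linear equations on these counts. In the first life it requires $\#\mathit{new}=1$. Afterwards, for $a\in\{2,3\}$, it requires

- $\#\mathit{new}=a\cdot\#\mathit{old}$ for an increment;
- $\#\mathit{old}=a\cdot\#\mathit{new}$ for a decrement;
- $\#\mathit{new}=\#\mathit{old}=a\cdot\#y+r$ for some $0<r<a$, for a zero test.

Only correct steps of the machine pass these tests. Every finite run can be simulated in a sufficiently large pool. ∎

**Location Guards.** We recall the model of [4]. A *guarded TA* $A$ has locations, one of them initial, with clock invariants. Each transition has a clock guard, a set of resets, and possibly a *location guard* $[q]$. In the network $A^n$ of $n\ge1$ copies, $[q]$ requires that *another* process is currently in $q$. There is no controller. The DTN of $A$ is the family of all $A^n$.

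Deadlocks are defined as in Section 2.1, ignoring the implicit stuttering steps of [4]. A *timelock* is a configuration from which the durations of all timed paths are bounded.

The key argument of [4] is that a guard location without an invariant can be treated as unlocked forever, much like a sent message. For deadlocks, the two notions differ sharply.

**Theorem 4.** *It is undecidable whether some $A^n$ reaches a deadlock, even if $A$ has one clock, only the constants $0$ and $1$, and no invariants. It is undecidable whether some $A^n$ reaches a timelock, even if $A$ has one clock and a single invariant, on a location that appears in no location guard.*

*Proof.* A *queue machine* has finitely many states, write transitions $(s,!a,s')$ and read transitions $(s,?a,s')$. It is undecidable whether it has a run from a state $s_0$ to a state $s_f$ that starts and ends with an empty queue [10].

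We match each write with a read one time unit later, as in [3, 20]. Missed deadlines are exposed in the final configuration, as in [27]. The remaining difficulty is that all processes are identical. We use the deadlock condition to ensure that exactly one of them runs the machine.

**Construction.** The locations are the states and transitions of the machine, the locations $\mathit{in}_a,\mathit{wait}_a,\mathit{out}_a$ for each letter $a$, and $\mathit{init},\mathit{halt},\mathit{done},\mathit{fail}$. All processes start in $\mathit{init}$.

A process becomes a *leader* by an unconditional transition $\mathit{init}\to s_0$. There is also an unconditional transition $s_f\to\mathit{halt}$. For each machine transition $e$ from $s$ to $s'$, we add
$$s\xrightarrow{\ x>0,\ x\leftarrow0\ }e\xrightarrow{\ x=0,\ [q]\ }s',$$
where $q=\mathit{in}_a$ if $e$ writes $a$, and $q=\mathit{out}_a$ if $e$ reads $a$. For each write $e$ of $a$ and each read $e'$ of $a$, we add
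$$\mathit{init}\xrightarrow{[e],\ x\leftarrow0}\mathit{in}_a\xrightarrow{x=0}\mathit{wait}_a\xrightarrow{x=1,\ [e'],\ x\leftarrow0}\mathit{out}_a\xrightarrow{x=0}\mathit{done}.$$
Every location except $\mathit{halt}$ and $\mathit{done}$ has an unconditional transition to $\mathit{fail}$ that resets $x$. This includes $\mathit{fail}$ itself. Finally, we add $\mathit{halt}\xrightarrow{[\mathit{halt}]}\mathit{fail}$.

A configuration is thus a deadlock iff all processes are in $\mathit{halt}$ or $\mathit{done}$, and at most one is in $\mathit{halt}$.

**From a deadlock to a run.** Leaders cannot reach $\mathit{done}$, so a computation ending in a deadlock has at most one leader. It has at least one, since nobody reaches $\mathit{done}$ without observing a leader. This leader follows a path $e_1\cdots e_L$ from $s_0$ to $s_f$. Its visit to $e_i$ takes place at a single instant $t_i$, and $t_1<\dots<t_L$.

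Every other process ends in $\mathit{done}$. It therefore occupies some $\mathit{in}_a$ at a single instant $\tau$, when the leader writes $a$. It occupies $\mathit{out}_a$ only at $\tau+1$, when the leader reads $a$.

The leader must observe such a process to complete each $e_i$. So a write of $a$ at time $\tau$ implies a read of $a$ at $\tau+1$, and conversely. The map $\tau\mapsto\tau+1$ is then a bijection from writes to reads that preserves order and letters. Each read follows its write, so $e_1\cdots e_L$ is a run from the empty queue to the empty queue.

**From a run to a deadlock.** We assign increasing positive times to the operations. A letter written at time $\tau$ has deadline $\tau+1$. Perform each read at the earliest pending deadline. Perform each write strictly after the previous operation and strictly before all pending deadlines. By induction, the pending deadlines always lie in the future and increase strictly along the queue, so this is possible.

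Use one leader and one further process per write. At the time of $e_i$, the leader enters $e_i$, and the process for that letter enters $\mathit{in}_a$ or $\mathit{out}_a$. Then the leader moves on, followed by that process. At the end the leader enters $\mathit{halt}$, and all others are in $\mathit{done}$.

**Timelocks.** Add a location $\mathit{trap}$ with invariant $x\le0$, whose only transitions are
$$\mathit{init}\xrightarrow{[\mathit{halt}],\ x\leftarrow0}\mathit{trap}\xrightarrow{[\mathit{fail}]}\mathit{fail}.$$
Time can diverge if $\mathit{trap}$ is empty. It can also diverge if some process is in $\mathit{fail}$ or can move there, since $\mathit{trap}$ can then be emptied at once. So a reachable configuration is a timelock iff $\mathit{trap}$ is occupied and the other processes form a deadlock as above.

The processes in $\mathit{trap}$ never enabled a guard. Deleting them leaves a computation of the previous network that ends in a deadlock. Conversely, one additional process can wait in $\mathit{init}$ during such a computation and then enter $\mathit{trap}$. ∎

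For fixed $n$, deadlock detection is decidable by Fact 1. Hence DTNs have no computable deadlock cutoffs, unlike untimed disjunctive systems [7, 14]. The proof relies on a process being alone in its location. This cannot be expressed by the constraints $\#q\ge1$ and $\#q=0$ used for global reachability in [6].

## 7 Conclusion

We showed that dense-time networks with a controller, threshold guards, and arbitrary clocks and invariants have exact summary automata, provided that messages are irrevocable and restarts erase a pool's state. For homogeneous networks and for networks without restarts, verifying all system sizes has the same complexity as verifying one TA. Under the counter semantics, this covers Byzantine clock synchronization with boundedly many overlapping rounds. In contrast, deadlocks and timelocks are undecidable for the DTNs without invariants on guard locations that were studied in [4].

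We have not implemented the procedures. A practical tool would generate profiles on demand during a zone-graph exploration and check them with an arithmetic solver. We leave open whether exact verification remains decidable when receivers track individual Byzantine senders, and which protocols can be handled without a bound on overlapping rounds.
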